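\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\E{\mathrm{E}}
\def\tr{\mathrm{tr}}
\def\cV{\mathcal{V}}
\def\cT{\mathcal{T}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}

\begin{document}

\title{The $m$-Fold Product-PCA: Gaussian Efficiency in High Dimensions from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Gaussian noise, principal component analysis (PCA) recovers a weak high-dimensional signal down to a sharp threshold. Under heavy-tailed or sparse noise it can rank noise first at any fixed signal strength. We show that partition and aggregation remove this loss. The data are arbitrary independent random symmetric $p\times p$ matrices with a common mean and finite second moments. We extend product-PCA from two blocks to $m\asymp\log p$ blocks. Under one condition on the covariance of the noise, the resulting polynomial-time estimator has threshold and overlap guarantees that depend only on the first two moments. In particular, an eigengap $\theta$ larger than the matrix standard deviation $\sigma$ gives squared overlap at least $1-\sigma^2/\theta^2$ asymptotically. This value is minimax, and the covariance condition is of optimal order. For random vectors with kurtosis at most $\kappa$, arbitrarily dependent coordinates and a general bulk spectrum, the exact minimax threshold is that of $3n/\kappa$ Gaussian observations.

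\noindent\textbf{Key words:} aggregation; heavy tails; minimax efficiency; ordering-robustness; PCA; phase transition; random partition.
\end{abstract}

\section{Introduction}

High-dimensional PCA is well understood for Gaussian noise. A signal eigenvector is ranked ahead of the noise when its eigenvalue passes an explicit threshold, and the overlap of its estimate then has an explicit limit (Baik et al., 2005; Paul, 2007; Benaych-Georges and Nadakuditi, 2011). This picture is fragile. A few large observations, or a few high-degree vertices of a network, create spurious eigenvalues that displace the signal.

One proposed remedy is to partition the data and aggregate the pieces. Building on Yata and Aoshima (2010), Hung and Huang (2025) introduced product-PCA (PPCA), which multiplies matrices computed from two random halves of the sample. Hung, Jou, Huang and Eguchi (2025) introduced $\phi$-PCA, which takes a generalized mean of $m$ block covariance matrices. For fixed $p$ they showed that it is as efficient as PCA and that the harmonic mean (HM-PCA) protects the ordering of the eigenvalues. They left open the extension of PPCA to general $m$ and the theory for weak signals in high dimensions. Behind both is a broader question: can one keep the exact Gaussian performance of PCA while assuming essentially nothing about the shape of the noise?

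Existing answers give up either sharpness or generality. Minsker (2018) estimates the mean of arbitrary random matrices from two moments, but with error of order $\sigma\sqrt{\log p}$, which is too large to locate a threshold. Free probability gives sharp results for very general covariance structures (Bandeira et al., 2023, 2024; Brailovskaya and van Handel, 2024). These concern the sample mean and require Gaussian or uniformly small summands. For sample covariance matrices, marginal moments give bounds up to constants and logarithms (Tikhomirov, 2018), while sharp results assume concentration of quadratic forms (Chafa\"i and Tikhomirov, 2018; Fan et al., 2026; Ma and Misiakiewicz, 2026). For sparse or heavy-tailed matrices with independent entries, sharp thresholds are reached by counting self-avoiding or non-backtracking walks (Massouli\'e, 2014; Hopkins and Steurer, 2017; Bordenave et al., 2018; Stephan and Massouli\'e, 2022). The closest work is Ding et al. (2020), which obtains nontrivial correlation at the sharp threshold for spiked Wigner matrices whose independent entries have two moments.

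We answer the question for independent unbiased matrices with no entrywise structure. Our contributions are as follows.
\begin{itemize}
\item[(i)] We define PPCA for general $m$. With $m\asymp\log p$ it attains an overlap given by an explicit formula in the first two moments. The noise may be heavy-tailed, sparse, anisotropic and different for each observation.
\item[(ii)] We show that the resulting threshold and overlap are minimax, and that the order of our condition on the noise covariance cannot be improved.
\item[(iii)] We determine the exact minimax threshold of PCA under bounded kurtosis, for a general bulk spectrum.
\end{itemize}

Several ingredients are borrowed. Products over distinct observations are $U$-statistics (Hoeffding, 1948), used for spectrum estimation by Kong and Valiant (2017). Computing them through random partitions is the color coding of Alon et al. (1995), which Hopkins and Steurer (2017) brought to such problems. Measuring how far the noise is from commuting follows Tropp (2018) and Bandeira et al. (2023). The main step here is to replace the counting of walks by a resolvent estimate for a single operator on the symmetric Fock space.

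Section 2 defines the method, Section 3 states its properties, and Section 4 relates it to HM-PCA and to sparse data. Section 5 concludes. The Appendix contains the proofs.

\section{The $m$-Fold Product-PCA Framework}

\subsection{The model}

Let $S_1,\ldots,S_n$ be independent real symmetric $p\times p$ matrices with $\E S_i=\Sigma$ and $\E\|S_i\|^2<\infty$. Their laws may differ. Ordinary PCA has $S_i=X_iX_i^\top$. In distributed PCA, $S_i$ is the covariance matrix of site $i$. Write $\Sigma=\sum_k\lambda_k\gamma_k\gamma_k^\top$ with $|\lambda_1|\ge\cdots\ge|\lambda_p|$. The target is the span of $\Gamma_r=[\gamma_1,\ldots,\gamma_r]$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $(m)_k=m(m-1)\cdots(m-k+1)$.

Let $Z=S_J-\Sigma$, with $J$ an independent uniform index, and let $Z'$ be an independent copy of $Z$. Define
\begin{equation}\label{par}
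\cV(A)=\frac{\E(ZAZ)}{n},\qquad \sigma^2=\|\cV(I)\|,\qquad
\chi=\frac1n\sup_{A,\,\xi}\big|\E\,\{Z\xi(Z')\}^*A\,Z'\xi(Z)\big| .
\end{equation}
The supremum is over Hermitian $A$ with $\|A\|\le1$ and $\mathbb C^p$-valued functions $\xi$ with $\E|\xi(Z)|^2\le1$. Thus $\sigma^2$ is the usual matrix variance of the sample mean. The \emph{crossing parameter} $\chi$ measures the effect of exchanging two observations in a product. It is small when the noise is spread over many directions.

\begin{prop}[Bounds on $\chi$]\label{pchi}
(a) $\chi\le v^2:=n^{-1}\sup_{\|W\|_F\le1}\E\{\tr(ZW)\}^2$.

(b) Suppose that $Z+\Sigma=\E(XX^\top\mid Z)$ for a random vector $X$ with
\begin{equation}\label{kurt}
\E(u^\top X)^4\le\kappa\,(u^\top\Sigma u)^2\quad\text{for all }u\in\mathbb R^p .
\end{equation}
Then $\chi\le\kappa\|\Sigma\|^{3/2}(\tr\,\Sigma)^{1/2}/n$.
\end{prop}

Here $v^2$ is the norm of the covariance matrix of the entries of the sample mean, as in Bandeira et al. (2023). Part (b) covers $S_i=X_iX_i^\top$, and also site averages of such matrices with arbitrary dependence within a site.

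\subsection{Product aggregation}

Given $m$ disjoint blocks of equal size with means $\bar S_1,\ldots,\bar S_m$, and a polynomial $g(u)=\sum_{k\le m}g_ku^k$, define
\begin{equation}\label{prod}
g[\bar S_1,\ldots,\bar S_m]=\sum_{k=0}^m\frac{g_k}{(m)_k}\sum_{t_1,\ldots,t_k\ \mathrm{distinct}}\bar S_{t_1}\cdots\bar S_{t_k}.
\end{equation}
This symmetric matrix is unbiased for $g(\Sigma)$. No observation appears twice in a product, so its variance involves only second moments. The recursion $P_\emptyset=I$, $P_T=\sum_{t\in T}\bar S_tP_{T\setminus\{t\}}$ over subsets $T$ evaluates it with $m2^m$ matrix multiplications.

We choose $g$ to separate signal from noise. Fix constants $0\le c_0<c_1<c_2\le c_3$. Let $D_1=\{z\in\mathbb C:|z|\le c_1\}$. Let $D_2$ be the union of the closed disc with diameter $[(c_1+c_2)/2,\,c_3+1]$ and its reflection through $0$. By Runge's theorem there is a real polynomial $f$ with $|f|\le0.1$ on $D_1$ and $|f-1|\le0.1$ on $D_2$. Put
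\[
f_k=\sum_{i=k+1}^{2k+1}\binom{2k+1}{i}f^i(1-f)^{2k+1-i}.
\]
On $D_1$ we have $|f_k|\le4^k(0.1)^{k+1}(1.1)^k$. Replacing $f$ by $1-f$ turns $f_k$ into $1-f_k$. Hence
\begin{equation}\label{amp}
|f_k|\le2^{-k}\ \text{ on }D_1,\qquad |f_k-1|\le2^{-k}\ \text{ on }D_2 .
\end{equation}

\medskip\hrule\smallskip
\centerline{\bf Algorithm for $m$-Fold PPCA}
\smallskip\hrule
\begin{enumerate}
\item Let $h=\lceil(\log\log p)^{1/2}\rceil$. Set aside $n_2=\lfloor n/h\rfloor$ observations, and let $n_1=n-n_2$.
\item Let $g=f_{\lceil\log_2p\rceil}$ and $m=\deg g$. Draw $m$ disjoint blocks of size $\lfloor n_1/m\rfloor$ at random from the other $n_1$ observations, and compute (\ref{prod}). Let $\widehat U$ be the average over $30^m$ independent draws.
\item Let $B$ consist of orthonormal eigenvectors of $\widehat U$ for its $r+h$ eigenvalues of largest modulus.
\item Let $d=\deg f_h$. Form $d$ blocks of size $\lfloor n_2/d\rfloor$ from the observations set aside, and let $\widehat Q$ be (\ref{prod}) for $f_h$ and these blocks. Output $\widehat\Gamma_r=BW$, where $W$ consists of the $r$ leading eigenvectors of $B^\top\widehat QB$.
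\end{enumerate}
\hrule\medskip

Steps 2 and 3 find a small subspace that captures the signal, and Step 4 orders the directions within it. Since $m=O(\log p)$, the running time is polynomial in $n$ and $p$.

\section{The Efficiency and Ordering-Robustness of $m$-Fold PPCA}

\subsection{The overlap is determined by two moments}

For complex $z$ with $|z|\ge c_1$, let
\[
M_z=\sum_{k>r}\frac{\gamma_k\gamma_k^\top}{z-\lambda_k},\qquad \cT_z(A)=\cV(M_z^*AM_z).
\]
We let $n\to\infty$ along a sequence of models satisfying the following conditions.
\begin{itemize}
\item[(C1)] $r$ is fixed, $p\to\infty$ and $(\log p)^2/n\to0$. Moreover, $|\lambda_i|\in[c_2,c_3]$ for $i\le r$, and $|\lambda_k|\le c_0$ for $k>r$.
\item[(C2)] $\sigma=O(1)$ and $\chi\log p\to0$.
\item[(C3)] There are a fixed integer $j_0\ge1$ and a fixed $\rho<1$ such that $\|\cT_z^{j_0}(I)\|\le\rho$ for all $|z|\ge c_1$ and all large $n$.
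\end{itemize}
Condition (C3) says that the signal is above the noise threshold. The map $\cT_z$ preserves positivity, so $\|\cT_z^j(I)\|$ is submultiplicative in $j$. Therefore
\begin{equation}\label{geom}
\|\cT_z^j(I)\|=O(\rho^{j/j_0})\quad\text{uniformly in $j$ and $|z|\ge c_1$}.
\end{equation}

\begin{thm}[Overlap of $m$-fold PPCA]\label{main}
Under (C1)--(C3),
\[
\E\|\widehat\Gamma_r^\top\Gamma_r\|_F^2\ \ge\ \sum_{i=1}^r\varrho_i-o(1),\qquad
\varrho_i=\Big\{\sum_{j=0}^\infty\gamma_i^\top\cT_{\lambda_i}^{\,j}(I)\,\gamma_i\Big\}^{-1}.
\]
\end{thm}

By (\ref{geom}), each $\varrho_i$ is bounded away from zero. The estimator uses the constants $c_1,c_2,c_3$ and the rank $r$, but it does not use $\cV$. The simplest case needs only the eigengap and the matrix variance.

\begin{cor}[An eigengap larger than $\sigma$ suffices]\label{gap}
Assume (C1) and (C2), and let $\limsup\sigma<c_1-c_0$. Then
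\[
\E\|\widehat\Gamma_r^\top\Gamma_r\|_F^2\ \ge\ \sum_{i=1}^r\Big\{1-\frac{\sigma^2}{(|\lambda_i|-c_0)^2}\Big\}-o(1).
\]
\end{cor}

Since $c_1$ may be taken arbitrarily close to $c_2$, the requirement is that the gap $c_2-c_0$ exceed $\sigma$. For a spiked Gaussian Wigner matrix, these are the threshold and overlap of PCA itself. Bandeira et al. (2024) obtain them for PCA under isotropic noise with Gaussian or small summands, in the regime $v^2(\log p)^3\to0$. Corollary \ref{gap} needs no isotropy and no bound on the summands, and $v^2\log p\to0$ suffices.

\subsection{Heavy-tailed observations}

Let $S_i=X_iX_i^\top$, where every $X_i$ satisfies (\ref{kurt}) with some fixed $\kappa\ge3$. Assume that $p/n\to y\in(0,\infty)$, that $\lambda_1\ge\cdots\ge\lambda_r>c_0\ge\lambda_{r+1}$ with $\lambda_1,\ldots,\lambda_r$ fixed, and that the spectral distribution of $\Sigma$ converges to $\nu$. Put $K=\kappa/3$ and $K'=1+\sqrt{(K-1)(\kappa-1)}$, and for $\lambda>c_0$ put
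\[
\alpha(\lambda)=Ky\int\frac{t^2\,\nu(dt)}{(\lambda-t)^2},\qquad
\beta(\lambda)=Ky\int\frac{t\,\nu(dt)}{(\lambda-t)^2}.
\]

\begin{cor}[Bounded kurtosis]\label{heavy}
Suppose that $\alpha(\lambda_r)<1$. Take $c_2=\lambda_r$, $c_3=\lambda_1$ and any $c_1\in(c_0,c_2)$ with $\alpha(c_1)<1$. Then
\[
\liminf\E\|\widehat\Gamma_r^\top\Gamma_r\|_F^2\ \ge\ \sum_{i=1}^r\frac{1-\alpha(\lambda_i)}{1-\alpha(\lambda_i)+(K'/K)\,\lambda_i\beta(\lambda_i)} .
\]
\end{cor}

For $\Sigma=I+\theta\gamma_1\gamma_1^\top$, the condition is $\theta^2>\kappa y/3$. When $\kappa=3$, the bound is $(1-y/\theta^2)/(1+y/\theta)$, the limit of standard PCA on Gaussian data (Paul, 2007). So no efficiency is lost at the Gaussian model.

Standard PCA has no such guarantee. For multivariate $t$ data with five degrees of freedom, $\kappa=9$. The top sample eigenvalue is at least $\max_i|X_i|^2/n$, which diverges, while the sample variance along $\gamma_1$ stays bounded. The overlap of standard PCA therefore tends to zero for every fixed $\theta$.

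\subsection{Optimality}

Let $r=1$. Write $W_k$ for a $k\times k$ matrix from the Gaussian orthogonal ensemble, normalized by $\E W_k^2=I$. Below, $\widehat\gamma$ is any unit-length estimator, with no limit on computation.

\begin{thm}[Matching limits for all estimators]\label{lower}
(a) Fix $\theta,\sigma>0$. Let the $S_i$ be distributed as $\theta\gamma_1\gamma_1^\top+\sigma\sqrt n\,W_p$, so that $\chi\le2\sigma^2/(p+1)$. Then
\[
\limsup\ \inf_{\gamma_1}\E(\widehat\gamma^\top\gamma_1)^2\le(1-\sigma^2/\theta^2)_+ .
\]
(b) In the setting of Section 3.2, fix the eigenvalues of $\Sigma$ and assume that they are bounded away from zero. With the infimum over all eigenbases and all laws satisfying (\ref{kurt}),
\[
\limsup\ \inf\E(\widehat\gamma^\top\gamma_1)^2\le\frac{\{1-\alpha(\lambda_1)\}_+}{1-\alpha(\lambda_1)+\lambda_1\beta(\lambda_1)} .
\]
(c) For all $\theta,\sigma>0$ there is Gaussian noise with $\|\cV(I)\|=\sigma^2$ and $\chi\log p\le2\theta^2$ such that, for $\Sigma=\theta\gamma_1\gamma_1^\top$, we have $\inf_{\gamma_1}\E(\widehat\gamma^\top\gamma_1)^2\to0$.
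\end{thm}

By Corollary \ref{gap} and part (a), the minimax squared overlap at eigengap $\theta$ and matrix variance $\sigma^2$ tends to $(1-\sigma^2/\theta^2)_+$. Gaussian noise is thus least favorable. By Corollary \ref{heavy} and part (b), recovery is possible uniformly under kurtosis $\kappa$ if and only if $\alpha(\lambda_1)<1$. This is the Gaussian threshold for $3n/\kappa$ observations. Part (c) shows that $\chi\log p\to0$ cannot be weakened to $\chi\log p=O(1)$.

\section{Insights into Product Aggregation}

\subsection{Comparison with HM-PCA}

Let $\widehat\Sigma_{\rm HM}=\{m^{-1}\sum_t(\bar S_t+\epsilon I)^{-1}\}^{-1}$ be the ridge harmonic mean of Hung, Jou, Huang and Eguchi (2025), and let $Y_t=\bar S_t/\epsilon$. For large $\epsilon$, let $F$ be the sum of $I$ and all products $Y_{t_1}\cdots Y_{t_k}$ in which \emph{adjacent} indices differ. The part $F_t$ that begins with $Y_t$ satisfies $F_t=Y_t(F-F_t)$. Solving, as in the classical enumeration of Smirnov words, gives
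\[
F=\big\{m\epsilon\,\widehat\Sigma_{\rm HM}^{-1}-(m-1)I\big\}^{-1}.
\]
So the harmonic mean is itself a product aggregation, in which a block may recur after one step. In (\ref{prod}) a block never recurs, and this is why two moments are enough.

\subsection{Sparse data}

Let $s\in\{\pm1\}^p$ be balanced and $0<\theta\le1$. Draw $n$ independent edges $(a,b)$ with probabilities $(1+\theta s_as_b)/p^2$, at a fixed mean degree $\bar d=2n/p$. Represent an edge by
\[
S=\tfrac p2(e_ae_b^\top+e_be_a^\top)-\mathbf 1\mathbf 1^\top/p .
\]
Then $\Sigma=\theta ss^\top/p$, $\sigma^2\le(p+2)/(2n)$ and $v^2\le2/n$. Corollary \ref{gap} gives squared overlap $1-1/(\bar d\theta^2)$ whenever $\bar d\theta^2>1$. This is the Kesten--Stigum threshold, known for block models from Massouli\'e (2014) and Bordenave et al. (2018). Here it follows from two variance calculations.

\section{Conclusions}

Product aggregation over $m\asymp\log p$ random blocks attains the Gaussian threshold and overlap of high-dimensional PCA from two moments, and these are the minimax values.

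The results have several limits. The exponent in the running time grows near the threshold, and the window $(c_1,c_2,c_3)$ is an input. For $\kappa>3$ the threshold is exact, but the two overlap bounds differ through the factor $K'/K\le\sqrt3$. The observations must share their mean, so adversarial outliers are not covered, and models with independent entries are not literally special cases. Whether a single harmonic mean can achieve Theorem \ref{main} remains open.

\section*{References}
\begin{description}
\item Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. {\it Journal of the ACM}, 42, 844--856.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\it Annals of Probability}, 33, 1643--1697.
\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. {\it Inventiones Mathematicae}, 234, 419--487.
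\item Bandeira, A. S., Cipolloni, G., Schr\"oder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. {\it Advances in Mathematics}, 227, 494--521.
\item Bordenave, C., Lelarge, M. and Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs. {\it Annals of Probability}, 46, 1--71.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. {\it Geometric and Functional Analysis}, 34, 1734--1838.
\item Chafa\"i, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. {\it Probability Theory and Related Fields}, 170, 847--889.
\item Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.
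\item Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics}, 19, 293--325.
\item Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. {\it FOCS}, 379--390.
\item Hung, H. and Huang, S. Y. (2025). On the efficiency-loss free ordering-robustness of product-PCA. arXiv preprint.
\item Hung, H., Jou, Z. Y., Huang, S. Y. and Eguchi, S. (2025). The $\phi$-PCA framework: a unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. {\it Annals of Statistics}, 45, 2218--2247.
\item Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
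\item Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. {\it STOC}, 694--703.
\item Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. {\it Annals of Statistics}, 46, 2871--2903.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\it Statistica Sinica}, 17, 1617--1642.
\item Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. {\it Journal of Multivariate Analysis}, 54, 175--192.
\item Stephan, L. and Massouli\'e, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. {\it Mathematical Statistics and Learning}, 5, 201--271.
\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. {\it International Mathematics Research Notices}, 2018, 6254--6289.
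\item Tropp, J. A. (2018). Second-order matrix concentration inequalities. {\it Applied and Computational Harmonic Analysis}, 44, 700--736.
\item Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it Journal of Multivariate Analysis}, 101, 2060--2077.
\end{description}

\section*{Appendix}

\subsection*{A.1 Proof of Proposition \ref{pchi}}

Put $T_b=\E\{Z\xi_b(Z)\}$ for $b\le p$. By independence, the expectation in the definition of $\chi$ equals
\begin{equation}\label{cross}
\sum_{a,b}(T_be_a)^\top A\,\overline{T_ae_b}.
\end{equation}

(a) By duality and Cauchy--Schwarz, $\|T_b\|_F^2\le nv^2\,\E|\xi_b|^2$. Hence (\ref{cross}) has modulus at most $\sum_{a,b}|T_be_a||T_ae_b|\le\sum_b\|T_b\|_F^2\le nv^2$.

(b) Centering $\xi$ leaves each $T_b$ unchanged and does not increase $\E|\xi|^2$. For centered $\xi$ we have $T_b=\E\{XX^\top\xi_b(Z)\}$. Let $(X',Z')$ be an independent copy of $(X,Z)$, and write $\xi=\xi(Z)$ and $\xi'=\xi(Z')$. Then (\ref{cross}) has modulus at most
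\[
\E\,|X^\top AX'|\,|X^\top\xi'|\,|X'^\top\xi|\ \le\ \E\,|X^\top AX'|\,|X^\top\xi'|^2\,\frac{|X|}{|X'|}.
\]
Here we used the arithmetic--geometric mean inequality and the symmetry between the two copies, on the event $X,X'\ne0$. Condition on $(X',Z')$ and apply H\"older's inequality with exponents $4,2,4$. By (\ref{kurt}) and Minkowski's inequality, the $L^4$ norm of $X^\top u$ is at most $\kappa^{1/4}\|\Sigma\|^{1/2}|u|$ for complex $u$, and that of $|X|$ is at most $\kappa^{1/4}(\tr\,\Sigma)^{1/2}$. The right side is therefore at most $\kappa\|\Sigma\|^{3/2}(\tr\,\Sigma)^{1/2}\E|\xi'|^2$. \qed

\subsection*{A.2 Second moments of product aggregation}

Put $s=n_1^2/n=n\{1+o(1)\}$. In A.2--A.4 we define $\cV$ and $\chi$ with $s$ in place of $n$. This multiplies both by $1+o(1)$. It preserves (C2) and (C3), with a slightly larger $\rho$, and by (\ref{geom}) it changes $\varrho_i$ by $o(1)$. Note that $m\to\infty$, $m\chi\to0$ and $m^2/n_1\to0$.

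Let $Z^1,Z^2,\ldots$ be independent copies of $Z$. Let $\cH_j$ be the Hilbert space of $\mathbb C^p$-valued functions $\xi(Z^1,\ldots,Z^j)$ that are invariant under permutations of their arguments, with
\[
\|\xi\|^2=j!\,s^{-j}\,\E|\xi|^2 .
\]
Thus $\cH_0=\mathbb C^p$. Let $\cH=\bigoplus_{j=0}^m\cH_j$, and write $[\xi]_j$ for the component of $\xi$ in $\cH_j$. Matrices act on $\cH$ pointwise. Define $\cC:\cH_j\to\cH_{j+1}$ for $j<m$ by
\[
(\cC\xi)(Z^1,\ldots,Z^{j+1})=\frac1{j+1}\sum_{t=1}^{j+1}Z^t\,\xi\big((Z^l)_{l\ne t}\big),
\]
and set $\cC=0$ on $\cH_m$. Finally, let $L=\Sigma+\cC$.

\begin{lem}\label{l1}
For $\xi\in\cH_j$ with $j<m$, Hermitian $A$ and $u\in\mathbb C^p$,
\begin{align}
\big|\langle\cC\xi,A\,\cC\xi\rangle-\langle\xi,\cV(A)\xi\rangle\big|&\le j\chi\|A\|\,\|\xi\|^2,\label{ccr}\\
\|u^*\cC\xi\|^2&\le(j+1)\chi\,|u|^2\|\xi\|^2.\label{weak}
\end{align}
In particular, $\|\cC\|^2\le\sigma^2+m\chi$.
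\end{lem}

\begin{proof}
Expand $\langle\cC\xi,A\,\cC\xi\rangle$. The $j+1$ diagonal terms sum to $\langle\xi,\cV(A)\xi\rangle$. The $j(j+1)$ other terms sum to
\[
j\cdot j!\,s^{-j-1}\,\E\,\{Z^1\xi(Z^2,Z^3,\ldots)\}^*A\,Z^2\xi(Z^1,Z^3,\ldots).
\]
Conditioning on $Z^3,\ldots,Z^{j+1}$ and using the definition of $\chi$ gives (\ref{ccr}).

For unit vectors $u$ and $w$, take $A=uu^*$ and $\xi(Z)$ proportional to $(u^*Zw)w$ in (\ref{par}). This shows $\E|u^*Zw|^2\le s\chi$, that is, $\|\cV(uu^*)\|\le\chi$. Now (\ref{weak}) is (\ref{ccr}) with $A=uu^*$.
\end{proof}

\begin{lem}\label{l2}
Let $q$ be a polynomial of degree $k\le m$, and fix $n'\ge k$ of the observations. Let $\widetilde U$ be (\ref{prod}) for $q$ and any $k$ disjoint blocks of size $\lfloor n'/k\rfloor$ among them. Let $U$ be the average of $\widetilde U$ over all choices of blocks. Then, for any vector $x$ and matrix $F$,
\begin{align*}
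\E|F\{U-q(\Sigma)\}x|^2&\le\sum_{j=1}^k\big\{n_1^j/(n')_j\big\}^2\,\|F[q(L)x]_j\|^2,\\
\E|F\{\widetilde U-q(\Sigma)\}x|^2&\le\sum_{j=1}^k(2e\,n_1/n')^{2j}\,\|F[q(L)x]_j\|^2 .
\end{align*}
\end{lem}

\begin{proof}
Expanding powers of $\Sigma+\cC$ gives $[q(L)x]_j=w_j(Z^1,\ldots,Z^j)x$. Here $w_j$ is the symmetrization, over its arguments, of
\[
\sum_lq_l\sum_{a_0+\cdots+a_j=l-j}\Sigma^{a_0}Z^1\Sigma^{a_1}\cdots Z^j\Sigma^{a_j}.
\]
Substitute $S_i=\Sigma+Z_i$ in $U$ and $\widetilde U$. Both take the form
\[
q(\Sigma)+\sum_{j=1}^kN_j^{-1}\sum_{(i_1,\ldots,i_j)\in\mathcal J_j}w_j(Z_{i_1},\ldots,Z_{i_j}),\qquad N_j=|\mathcal J_j| .
\]
For $U$, the set $\mathcal J_j$ consists of all tuples of distinct indices, so $N_j=(n')_j$. For $\widetilde U$, it consists of the tuples of indices from distinct blocks, so $N_j=(k)_j\lfloor n'/k\rfloor^j\ge(n'/2e)^j$.

Since $w_j$ is multilinear, terms with different index sets are orthogonal in $L^2$. Each index set occurs $j!$ times. The second moment is therefore
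\[
\sum_j\frac{j!}{N_j^2}\sum_{\mathcal J_j}\E|Fw_j(Z_{i_1},\ldots,Z_{i_j})x|^2
\le\sum_j\frac{j!\,n^j}{N_j^2}\,\E|Fw_j(Z^1,\ldots,Z^j)x|^2,
\]
because the law of $Z$ is the uniform mixture of the laws of the $Z_i$. The claims follow from $ns=n_1^2$.
\end{proof}

\subsection*{A.3 The resolvent of $L$}

Let $\Pi=\Gamma_r\Gamma_r^\top$, $\Delta_z=(z-\Sigma)^{-1}$ and $\partial=\partial D_1\cup\partial D_2$. The eigenvalues of $\Sigma$ lie inside $\partial$, at a distance from it that is bounded below. Since $\cC$ raises the level, the resolvent
\[
R_z=(z-L)^{-1}=\sum_{j=0}^m(\Delta_z\cC)^j\Delta_z
\]
exists whenever $\Delta_z$ does. Hence $q(L)=(2\pi\mathrm i)^{-1}\oint_\partial q(z)R_z\,dz$ for every polynomial $q$. For an operator $T$ on $\cH$, put $\|T\|_2^2=\sum_{a\le p}\|Te_a\|^2$, where $e_1,\ldots,e_p$ is the standard basis of $\cH_0$.

\begin{lem}\label{l3}
We have (i) $\sup_{z\in\partial}\|R_z\|=O(1)$; (ii) $\|g(L)\gamma_i\|^2=\varrho_i^{-1}+o(1)$ for $i\le r$; and (iii) $\|g(L)\|_2=O(1)$.
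\end{lem}

\begin{proof}
Let $H_z=M_z\cC$. Its norm is bounded uniformly on $|z|\ge c_1$. Fix $j$, and let $\xi\in\cH_l$ with $l+j\le m$. Applying (\ref{ccr}) $j$ times gives
\begin{equation}\label{iter}
\|H_z^j\xi\|^2=\langle\xi,\cT_z^j(I)\xi\rangle+O(m\chi)\|\xi\|^2 .
\end{equation}
If $l+j>m$, then $H_z^j\xi=0$. Distinct levels have orthogonal images, so (C3) gives $\|H_z^{j_0}\|^2\le\rho+o(1)$. Thus $\|H_z^j\|$ decays geometrically in $j$, uniformly in $|z|\ge c_1$ and large $n$. It follows that
\[
G_z=(I-H_z)^{-1}=\sum_{j=0}^mH_z^j
\]
is uniformly bounded on $|z|\ge c_1$. It is also analytic on $|z|>c_0$.

(i) We have $\Delta_z\cC=H_z+\Delta_z\Pi\cC$, and (\ref{weak}) gives $\|\Pi\cC\|^2\le rm\chi\to0$. Hence, in operator norm and uniformly on $\partial$,
\begin{equation}\label{res}
R_z=(I-H_z-\Delta_z\Pi\cC)^{-1}\Delta_z=G_z\Delta_z+o(1).
\end{equation}

(ii) Let $\mathcal P=(2\pi\mathrm i)^{-1}\oint_{\partial D_2}R_z\,dz$. By (\ref{amp}) and (i), $\|g(L)-\mathcal P\|=O(1/p)$. Since $\Delta_z\gamma_i=\gamma_i/(z-\lambda_i)$, (\ref{res}) and Cauchy's formula give $\mathcal P\gamma_i=G_{\lambda_i}\gamma_i+o(1)$. The vectors $H_{\lambda_i}^j\gamma_i$ lie in different levels. By (\ref{iter}), (\ref{geom}) and the geometric decay above,
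\[
\|G_{\lambda_i}\gamma_i\|^2=\sum_{j=0}^m\|H_{\lambda_i}^j\gamma_i\|^2=\varrho_i^{-1}+o(1).
\]

(iii) Since $\|g(L)-\mathcal P\|_2=O(p^{-1/2})$, it suffices to bound $\|\mathcal P\|_2$. Multiplying $R_z=\Delta_z+\Delta_z\cC R_z$ by $I-\Pi$ gives $R_z-\Pi R_z=M_z+H_zR_z$. Equivalently,
\[
R_z=G_zM_z+G_z\Pi R_z .
\]
The first term is analytic on $D_2$ and does not contribute to $\mathcal P$. Therefore $\|\mathcal P\|_2=O(\sup_{z\in\partial}\|\Pi R_z\|_2)$.

For $x\in\cH_0$, the component $[R_zx]_j$ equals $\omega_jx$, where $\omega_j$ is the symmetrization of $\Delta_zZ^1\Delta_z\cdots Z^j\Delta_z$ over its arguments. Transposition reverses the order of the factors, so $\omega_j^\top=\omega_j$. Hence $\|\Pi\omega_j\|_F=\|\omega_j\Pi\|_F$, and
\[
\|\Pi R_z\|_2^2=\|R_z\Pi\|_2^2\le r\|R_z\|^2=O(1).\qedhere
\]
\end{proof}

\subsection*{A.4 Proof of Theorem \ref{main}}

\emph{Step 2 of the algorithm.} Apply Lemma \ref{l2} with $q=g$ and $n'=n_1$. Since $m^2/n_1\to0$, we have $n_1^j/(n_1)_j=1+o(1)$ uniformly in $j\le m$. Also $\E U=g(\Sigma)$ and $[g(L)x]_0=g(\Sigma)x$. Lemma \ref{l3} then gives
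\[
\E|U\gamma_i|^2\le\varrho_i^{-1}+o(1),\qquad \E\|U\|_F^2=O(1),\qquad \E\|\widetilde U\|_F^2=O\big((4e^2)^m\big).
\]
Given the data, $\widehat U$ is an average of $30^m$ independent matrices with mean $U$. As $4e^2<30$, we get $\E\|\widehat U-U\|_F^2\to0$. So the first two bounds also hold for $\widehat U$.

\emph{Step 3.} The discarded eigenvalues of $\widehat U$ have modulus at most $\|\widehat U\|_F/\sqrt h$. Hence
\[
\gamma_i^\top\widehat U\gamma_i\le|B^\top\gamma_i|\,|\widehat U\gamma_i|+\|\widehat U\|_F/\sqrt h .
\]
The left side has mean $g(\lambda_i)=1+o(1)$. Taking expectations and applying Cauchy--Schwarz gives
\begin{equation}\label{capture}
\E|B^\top\gamma_i|^2\ge\varrho_i-o(1).
\end{equation}

\emph{Step 4.} For large $p$ we have $d\le m$, and
\[
f_h(L)-f_h(\Sigma)=\frac1{2\pi\mathrm i}\oint_\partial f_h(z)\,\Delta_z\cC R_z\,dz,
\]
with $|f_h|\le2$ on $\partial$. By (\ref{weak}) and Lemma \ref{l3}(i), uniformly over real unit vectors $u$ and $w$,
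\[
\sum_{j=1}^d\|u^\top[f_h(L)w]_j\|^2=O(d\chi).
\]
The matrix $B$ is independent of $\widehat Q$, and $n_1/n_2\le2h$. Lemma \ref{l2} with $n'=n_2$ therefore gives
\[
\E\|B^\top\{\widehat Q-f_h(\Sigma)\}B\|_F^2=O\big\{(r+h)^2(4eh)^{2d}\,d\chi\big\}=e^{O(h\log h)}\chi .
\]
This tends to zero, because $h\log h=o(\log\log p)$ and $\chi=o(1/\log p)$. Moreover, $\|f_h(\Sigma)-\Pi\|\le2^{-h}$ by (\ref{amp}). So $\delta=\|B^\top(\widehat Q-\Pi)B\|$ satisfies $\E\delta\to0$.

The matrix $W$ maximizes $\tr(W^\top B^\top\widehat QBW)$ over orthonormal $r$-frames, and $B^\top\Pi B$ is positive semidefinite of rank at most $r$. Thus
\[
\|\widehat\Gamma_r^\top\Gamma_r\|_F^2=\tr(W^\top B^\top\Pi BW)\ge\tr(B^\top\Pi B)-2r\delta=\sum_{i\le r}|B^\top\gamma_i|^2-2r\delta .
\]
Taking expectations and using (\ref{capture}) completes the proof. \qed

\subsection*{A.5 Proofs of Corollaries \ref{gap} and \ref{heavy}}

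For Corollary \ref{gap}, $\|M_z\|\le(|z|-c_0)^{-1}$ gives $\|\cT_z^j(I)\|\le\{\sigma/(|z|-c_0)\}^{2j}$. So (C3) holds with $j_0=1$, and summing the geometric series bounds $\varrho_i$.

For Corollary \ref{heavy}, let $X=X_J$, which satisfies (\ref{kurt}). Proposition \ref{pchi}(b) gives $\chi=O(n^{-1/2})$. Let $A,A'\succeq0$ be Hermitian with bounded norms, and put $\tau(A)=\tr(A\Sigma)/n$. Averaging (\ref{kurt}) over $u\sim N(0,\mathrm{Re}\,A)$ gives
\[
\E(X^\top AX)^2\le K\{\tr(A\Sigma)\}^2+O(p).
\]
Also $\cV(A)\preceq n^{-1}\E\{(X^\top AX)XX^\top\}$. Apply Cauchy--Schwarz to $\E(X^\top AX)(X^\top A'X)$, and to the covariance of $X^\top AX$ and $(u^\top X)^2$ for real $u$. This yields
\begin{equation}\label{two}
n^{-1}\tr\{\cV(A)A'\}\le K\tau(A)\tau(A')+o(1),\qquad \cV(A)\preceq\{K'\tau(A)+o(1)\}\Sigma .
\end{equation}
In particular, $\sigma=O(1)$, so (C2) holds.

Fix $\lambda\ge c_1$ and let $|z|\ge\lambda$, so that $|z-\lambda_k|\ge\lambda-\lambda_k$ for $k>r$. Put $t_j=\tau\{M_z^*\cT_z^j(I)M_z\}$. Then $t_0\le\beta(\lambda)/K+o(1)$. The first bound in (\ref{two}), with $A'=M_z\Sigma M_z^*$, gives $t_{j+1}\le\alpha(\lambda)t_j+o(1)$. The second then gives, for each fixed $j\ge1$ and uniformly in $z$,
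\[
\cT_z^j(I)\preceq\big\{(K'/K)\,\beta(\lambda)\,\alpha(\lambda)^{j-1}+o(1)\big\}\Sigma .
\]
Taking $\lambda=c_1$ and $j$ large proves (C3). Taking $z=\lambda=\lambda_i$ and summing over $j$, with (\ref{geom}) controlling the tail, gives
\[
\varrho_i^{-1}\le1+\frac{(K'/K)\lambda_i\beta(\lambda_i)}{1-\alpha(\lambda_i)}+o(1).
\]
Theorem \ref{main} completes the proof. \qed

\subsection*{A.6 Proof of Theorem \ref{lower}}

The bound on $\chi$ in (a) follows from Proposition \ref{pchi}(a). For (b), take $X=\sqrt K\,\zeta Y$ with independent $\zeta\sim\mathrm{Bernoulli}(1/K)$ and $Y\sim N(0,\Sigma)$. This law has covariance $\Sigma$ and satisfies (\ref{kurt}). Fix $\eta>0$ with $c=Ky/(1+\eta)\ne1$. Outside an event of probability $o(1)$, $n$ copies of $X$ can be simulated from $N=\lceil(1+\eta)n/K\rceil$ copies of $Y$. It suffices to treat these $N$ Gaussian observations and then let $\eta\to0$.

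\emph{Reduction to eigenvectors.} In both (a) and (b), give the eigenbasis of $\Sigma$ the Haar prior. The sample mean $H$ of the observed matrices is sufficient. The posterior is invariant under every orthogonal map that commutes with $H$. Hence $\E(\gamma_1\gamma_1^\top\mid H)$ acts as a scalar on each eigenspace $\mathcal E$ of $H$. With $P_{\mathcal E}$ the orthogonal projection, every estimator satisfies
\begin{equation}\label{bayes}
\E(\widehat\gamma^\top\gamma_1)^2\le\E\max_{\mathcal E}\frac{|P_{\mathcal E}\gamma_1|^2}{\dim\mathcal E}.
\end{equation}
The numbers $|P_{\mathcal E}\gamma_1|^2$ are the atoms of the spectral measure $\mu_n$ of $H$ in the direction $\gamma_1$.

\emph{The limit of $\mu_n$.} Use the basis $(\gamma_k)$, and let $\mathrm{Im}\,z>0$. In (a), the Schur complement formula, concentration of Gaussian quadratic forms and the semicircle law give, in probability,
\[
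\gamma_1^\top(z-H)^{-1}\gamma_1\to\frac1{\omega-\theta},\qquad z=\psi(\omega):=\omega+\sigma^2/\omega .
\]
In (b), write the data matrix as $[x,Y_0]$, where $x\sim N(0,\lambda_1I_N)$ is independent of $Y_0$. The Schur complement formula reads
\[
\gamma_1^\top(z-H)^{-1}\gamma_1=z^{-1}\big\{1+N^{-1}x^\top(Y_0Y_0^\top/N-z)^{-1}x\big\}^{-1}.
\]
By the Marchenko--Pastur theorem (Silverstein and Bai, 1995), $N^{-1}\tr(Y_0Y_0^\top/N-z)^{-1}\to-1/\omega$, where $\mathrm{Im}\,\omega>0$ and
\[
z=\psi(\omega):=\omega+c\int\frac{t\omega}{\omega-t}\,\nu(dt).
\]
The limit in (b) is therefore $\omega/\{z(\omega-\lambda_1)\}$. In both cases $\mu_n$ converges weakly in probability to a measure $\mu$ with the stated Cauchy transform.

Suppose that $\mu$ has an atom at $x_0$, with $x_0\ne0$ in case (b). Put $\lambda_1=\theta$ in case (a), and let $z=x_0+\mathrm i\varepsilon$ with $\varepsilon\downarrow0$. The transform diverges, so $\omega\to\lambda_1$. Since $\psi$ is analytic there, $x_0=\psi(\lambda_1)$ and $\mathrm i\varepsilon/(\omega-\lambda_1)\to\psi'(\lambda_1)$. The mass of the atom is thus $\psi'(\theta)=1-\sigma^2/\theta^2$ in (a), and $\lambda_1\psi'(\lambda_1)/\psi(\lambda_1)$ in (b). If that number is not positive, there is no such atom.

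In (b), since $c\ne1$, the nonzero eigenvalues of $H$ are bounded away from zero with probability tending to one. Its kernel is trivial or has diverging dimension. By weak convergence, the right side of (\ref{bayes}) is therefore asymptotically at most the positive part of the mass just computed. This proves (a). For (b), note that as $\eta\to0$,
\[
\psi'(\lambda_1)\to1-\alpha(\lambda_1),\qquad \psi(\lambda_1)/\lambda_1\to1-\alpha(\lambda_1)+\lambda_1\beta(\lambda_1).
\]

\emph{Part (c).} Let $k=\lfloor\sigma^2\theta^{-2}\log p\rfloor$ and $p'=k\lfloor p/k\rfloor$. Let the noise of each observation be block diagonal, with $p'/k$ independent blocks distributed as $\sigma\sqrt n\,W_k$ and zeros elsewhere. Then $\|\cV(I)\|=\sigma^2$ and $\chi\le v^2=2\sigma^2/(k+1)\le2\theta^2/\log p$.

Take $\gamma_1=e_a$ with $a$ uniform on $\{1,\ldots,p'\}$. Let $\ell_a$ be the likelihood ratio against pure noise, and let $\E_0$ denote expectation under pure noise. Then $\E_0\ell_a^2=\exp\{\theta^2(k+1)/(2\sigma^2)\}=O(\sqrt p)$. The posterior mean of $\gamma_1\gamma_1^\top$ is diagonal, with the posterior probabilities as its entries. Hence
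\[
\E(\widehat\gamma^\top\gamma_1)^2\le\frac1{p'}\,\E_0\max_a\ell_a\le\big(\E_0\ell_1^2/p'\big)^{1/2}\to0 .\qquad\qed
\]

\end{document}
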